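# The price of local tuning in two-scale kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** The bandwidth and the scale parameter of a two-scale kernel density estimator may both depend on the point of estimation. We determine how much of the resulting gain can be recovered from data. The benchmark is the exact mean integrated squared error of the best tuning whose two bandwidths are $\epsilon$-Lipschitz on a cube in $\mathbb R^d$, have a bounded ratio, and are at least $(\log n/n)^{1/d}$. The density is bounded, and bounded away from zero on the cube, but need not be smooth. For smooth, compactly supported, radially nonincreasing kernels, small $\epsilon$ and large samples, we construct an estimator whose relative excess error is at most of order $\epsilon^{2/3}$ if $d=1$, $\epsilon\sqrt{\log(1/\epsilon)}$ if $d=2$, and $\epsilon$ if $d\ge3$. If the two-scale kernel has a nonnegative Fourier transform, no estimator attains a smaller order. The same results hold for the classical balloon estimator. In contrast, the excess is unbounded for every $\epsilon>0$ with the univariate Gaussian kernel, and with diagonal bandwidth matrices.

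**Keywords** Aggregation · Bias reduction · Kernel density estimation · Oracle inequality · Variable bandwidth

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. With a kernel $K$ and a bandwidth $h$, the classical estimator is

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h=h^{-d}K(\cdot/h).$$

It can be improved by letting $h$ depend on $x$, which gives the balloon estimator (Terrell and Scott, 1992). It can also be improved by cancelling its leading bias with a second bandwidth $ah$ (Schucany and Sommers, 1977). The two devices together give

$$\hat f_\theta(x)=\frac{\hat f_{h(x)}(x)-a(x)^{-2}\hat f_{a(x)h(x)}(x)}{1-a(x)^{-2}},\qquad \theta(x)=(\log h(x),\log a(x)).\tag{1}$$

Yu, Wang, Yang and Jiang (2022) proposed a variable scale $a(x)$ with a global $h$, in order to reduce the mean integrated squared error (MISE). They proved pointwise consistency of a plug-in scale under Hölder smoothness of order seven, and suggested a multivariate extension. Their proposal raises a basic question: how close can a data-driven estimator come to the MISE of the best local tuning?

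For a global bandwidth, cross-validation is asymptotically as good as the best choice at every bounded density (Stone, 1984). Local versions were developed under smoothness assumptions by Hall and Schucany (1989) and Fan et al. (1996). An unrestricted local oracle is too strong a benchmark. It can exploit bandwidths at which the bias vanishes (Sain and Scott, 2002), and Devroye and Lugosi (2000) showed that no selector matches it in $L_1$, even up to a constant.

The local oracle inequalities of Goldenshluger and Lepski (2014) and Lepski (2015) replace the exact risk by a majorant and have leading constants above one. Lerasle et al. (2016) obtained a leading constant near one for a family of $N$ kernel estimators. Their remainder is of order $(\log N)^2/n$, which is too large for the families needed here.

In this paper we index the oracle by the largest slope $\epsilon$ of its bandwidth functions. We call the minimax relative excess MISE over this oracle the *price* of local tuning. Under the assumptions of Section 2, for small $\epsilon$ and large $n$, we show that the price has the exact order

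$$\psi=\psi_d(\epsilon)=\begin{cases}\epsilon^{2/3},&d=1,\\ \epsilon\sqrt{\log(1/\epsilon)},&d=2,\\ \epsilon,&d\ge3.\end{cases}\tag{2}$$

The lower bound applies to all estimators. The exponents agree with those for minimax regret over nonparametric classes (Rakhlin et al., 2017), with $\epsilon^{-d}$ in the role of the sample size. The logarithm is the one in the matching theorem of Ajtai et al. (1984).

Section 2 constructs the estimator and states the two bounds. Section 3 gives two settings in which the price is unbounded. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 Two-scale kernel density estimator: the price of local tuning

Fix $A\ge1$ and $0<m<1<M$, and let $Q=[0,1]^d$. Let $\mathcal F$ be the set of densities with $f\le M$ on $\mathbb R^d$ and $f\ge m$ on $Q$. We write $\|\cdot\|$ for the $L_2$ norm and use the maximum norm for parameters $\vartheta=(\log h,\log a)\in\mathbb R^2$.

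We treat two families of kernels at once:

$$G_\vartheta=\frac{K_h-a^{-2}K_{ah}}{1-a^{-2}}\quad(\text{two-scale, order }r=4),\qquad G_\vartheta=K_h\quad(\text{classical, order }r=2).$$

The first is defined by continuity at $a=1$. In both cases $\hat f_\theta(x)=n^{-1}\sum_iG_{\theta(x)}(x-X_i)$. Let $G_a$ be the kernel with $h=1$, and let $\kappa_a$ be its Fourier transform. The assumptions are as follows.

**(A1)** $K$ is a radial, radially nonincreasing $C^3$ density supported in the unit ball.

**(A2)** $\kappa_a\ge0$ for some $a\in[1,A]$.

Assumption (A2) is used only for the lower bound. Given (A1), it says that $G_a$ is admissible in the sense of Cline (1988). It holds for every $a$ if $\hat K$ is radially nonincreasing. For an example, convolve a smooth radially nonincreasing bump with itself in $\mathbb R^{d+2}$, and use the resulting profile in $\mathbb R^d$. The radial transforms in the two dimensions satisfy $\hat K_d'(t)=-t\hat K_{d+2}(t)/(2\pi)\le0$.

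Put $h_n=(\log n/n)^{1/d}$. Let $\Theta_\epsilon$ be the set of tunings $\theta=(\log h,\log a)$ on $Q$ such that

$$h_n\le h\le1,\qquad 1\le a\le A,\qquad h\text{ and }ah\text{ are }\epsilon\text{-Lipschitz}.$$

Outside $Q$, every tuning takes its value at the nearest point of $Q$. Define the risk, the oracle risk and the price by

$$R(\theta)=\mathrm E\|\hat f_\theta-f\|^2,\qquad R_n^*(\epsilon,f)=\inf_{\theta\in\Theta_\epsilon}R(\theta),\qquad \mathcal P_n(\epsilon)=\inf_{\tilde f}\sup_{f\in\mathcal F}\frac{\mathrm E\|\tilde f-f\|^2}{R^*_n(\epsilon,f)}-1.$$

The last infimum is over all estimators.

The positive constants $c,C,\epsilon_0,n_0$ depend only on $d,K,A,m,M$ and the value of $a$ in (A2). Sections 2.1 and 2.2 assume (A1), $f\in\mathcal F$, and

$$n\ge n_0,\qquad n^{-1/(20d)}\le\epsilon\le\epsilon_0.\tag{3}$$

### 2.1 Stability of the bias

At a single point, the bias can vanish while its derivative in the tuning does not. The first result shows that a tuning of small slope cannot exploit this after integration. Let

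$$b_\theta(x)=G_{\theta(x)}*f(x)-f(x),\qquad D_\theta(x)=\sup_{|\vartheta-\theta(x)|\le1}\ \max_{1\le|\alpha|\le2}|\partial_\vartheta^\alpha G_\vartheta*f(x)|.$$

**Proposition 1.** *For every $\theta\in\Theta_\epsilon$,*

$$\|D_\theta\|\le C\|b_\theta\|,\qquad nR(\theta)\ge c\Big(n\|b_\theta\|^2+\int fh^{-d}+\epsilon^{-d}\log n\Big).\tag{4}$$

### 2.2 An estimator that attains the price

A *dictionary* is a finite set of measurable tunings $\theta_j$, each within uniform distance one of a member of $\Theta_\epsilon$. For a probability vector $w$, put $\hat f_w=\sum_jw_j\hat f_{\theta_j}$ and

$$UCV(w)=\|\hat f_w\|^2-\frac2n\sum_{i=1}^n\hat f_w^{(-i)}(X_i),$$

where the superscript indicates that $X_i$ is left out. Write $UCV_j$ for the criterion of $\theta_j$ alone, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Given prior weights $\pi$, let $\hat w$ minimize

$$\Phi(w)=\frac12UCV(w)+\frac12\sum_jw_jUCV_j+\frac{\mathrm{KL}(w\|\pi)}{\lambda n}.\tag{5}$$

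Here $\lambda>0$ is a small constant depending on $d,K,A,M$.

This is the $Q$-aggregation criterion of Dai et al. (2012), applied to cross-validation. Bellec (2018) analyzed $Q$-aggregation of affine estimators in regression. The next result is a density version that needs no sample splitting.

**Proposition 2.** *For every dictionary, every $\pi$ and every nonrandom probability vector $\rho$,*

$$\mathrm E\|\hat f_{\hat w}-f\|^2\le\sum_j\rho_jR(\theta_j)+\frac{C\{\mathrm{KL}(\rho\|\pi)+1\}}n .$$

Deterministic rounding of a tuning changes its risk to first order in the rounding error. We round at random, so that the first-order term nearly cancels.

**Proposition 3.** *There are a dictionary and a prior $\pi$, depending only on $n,\epsilon,d,A$, with the following property. For every $\theta\in\Theta_\epsilon$ there is a $\rho$ with*

$$\mathrm{KL}(\rho\|\pi)\le C\psi\Big(\int_Qh^{-d}+\epsilon^{-d}\log n\Big)$$

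*such that a tuning $\theta'$ drawn from $\rho$ satisfies, for all $x$,*

$$|\theta'(x)-\theta(x)|\le1,\qquad|\mathrm E_\rho\theta'(x)-\theta(x)|\le C\psi,\qquad \mathrm E_\rho|\theta'(x)-\theta(x)|^2\le C\psi .$$

The construction is given explicitly in the proof. Let $\tilde f_\epsilon$ be the estimator $\hat f_{\hat w}$ for this dictionary and prior.

**Theorem 1.** *Under (A1) and (3), for every $f\in\mathcal F$,*

$$\mathrm E\|\tilde f_\epsilon-f\|^2\le\{1+C\psi_d(\epsilon)\}\,R_n^*(\epsilon,f).$$

**Remark 1:** The inequality has no additive remainder and no factor $\log n$. The oracle may use bandwidths of very different orders, for instance near a jump and in a smooth region. With $\epsilon=1/\log n$ the factor tends to one. The class then still contains, for large $n$, every tuning $h=n^{-1/(d+8)}c(x)$, $a=a(x)\in[1,A]$ with $c>0$ and $a$ Lipschitz.

### 2.3 A matching lower bound

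**Theorem 2.** *Suppose that (A1) and (A2) hold, and fix $0<\epsilon\le\epsilon_0$.*

*(i) For all sufficiently large $n$,*

$$c\,\psi_d(\epsilon)\le\mathcal P_n(\epsilon)\le C\,\psi_d(\epsilon).$$

*(ii) For every sequence of estimators $\tilde f_n$ there is a single $f\in\mathcal F$ with*

$$\limsup_{n\to\infty}\frac{\mathrm E\|\tilde f_n-f\|^2}{R_n^*(\epsilon,f)}\ge1+c\,\psi_d(\epsilon).$$

*(iii) In the two-scale case, if (A2) holds with $1<a<A$, then (i) remains true when the oracle must use a constant $h$.*

**Remark 2:** Part (iii) concerns the form of tuning proposed by Yu et al. (2022). Varying the scale alone has a price of the same order as varying both parameters.

## 3 Two cases with an unbounded price

Neither compact support nor the use of a scalar bandwidth can simply be dropped from Theorem 1. The next result covers both the classical family and the two-scale family.

**Theorem 3.** *(i) Let $d=1$ and let $K$ be the standard normal density. For all large $n$ and all $\epsilon\ge C/\sqrt{\log n}$,*

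$$\mathcal P_n(\epsilon)\ge c(\log n)^{1/4}.$$

*(ii) Let $d\ge2$ and assume (A1). Let the oracle use the kernels $(\det H)^{-1}G_1(H^{-1}\cdot)$, where $H(x)$ is diagonal with $\epsilon$-Lipschitz entries in $[h_n,1]$. For every fixed $\epsilon>0$ there is a $c_\epsilon>0$ such that, for all large $n$, the price is at least*

$$c_\epsilon\, n^{2d/\{(d+2)(d+4)\}}.$$

In (i), the oracle uses the Gaussian tail to draw an adjustable amount of bias from a distant jump. The densities involved are small perturbations of the uniform density. In (ii), it draws the bias from a saddle, where Terrell and Scott (1992) observed that the leading terms can cancel. In both cases the tuning encodes details of $f$ that the sample cannot reveal.

## 4 Discussions

Under (A1) and (A2), the slope of the bandwidth functions determines the order of the price of local tuning. A fixed small slope leaves a fixed loss that no method can remove, and the loss vanishes with the slope at the rate (2).

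The results have several limitations. The estimator uses $\epsilon$ and the bound $M$, and its dictionary is exponentially large, so we make no computational claim. We do not determine the constants, and the lower bound treats fixed $\epsilon$ only. We also do not treat unbounded scales, or local tuning in regions where $f$ vanishes. For the Gaussian kernel, it remains open whether $(\log n)^{-1/2}$ is the critical order of the slope.

## 5 Appendix: Technical Lemmas and Proofs

Put

$$A'=e^2A,\qquad \ell=\psi^{-1/\min(d,2)},\qquad\delta=\epsilon\ell,\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$

For small $\epsilon$ we have $\epsilon\le\psi$ and $\delta^2\le\psi$.

Under (A1), $G_\vartheta(y)$ is jointly $C^2$, also at $a=1$, because its numerator is $C^3$ and vanishes there. Hence, for $\theta\in\Theta_\epsilon$, $|\vartheta-\theta(x)|\le1$ and $|\alpha|\le2$,

$$|\partial_\vartheta^\alpha G_\vartheta(x-y)|\le Ch(x)^{-d}\,1\{|x-y|\le A'h(x)\}.\tag{6}$$

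We take $A'\epsilon_0\le1/2$. Then $h(y)/h(x)\in[1/2,3/2]$ whenever the right side is nonzero.

**Lemma 1.** *Let $q_a(\xi)=\{1-\kappa_a(\xi)\}/|\xi|^r$. Uniformly in $a\in[1,A]$, we have $q_a\asymp\langle\xi\rangle^{-r}$ and $|\nabla q_a|\le C\langle\xi\rangle^{-r}$.*

*Proof.* The function $q_a$ is smooth, $\nabla\kappa_a$ is bounded, and $\kappa_a\to0$ at infinity uniformly in $a$. It therefore suffices to show that $q_a>0$ everywhere.

A one-dimensional marginal of $K$ is symmetric and unimodal. It is thus a mixture of uniform laws on $[-V,V]$ with $0<V\le1$. With $t=|\xi|$,

$$p(t):=\frac{1-\hat K(\xi)}{t^2}=\mathrm E\{V^2p_0(Vt)\},\qquad p_0(t)=\frac{t-\sin t}{t^3}>0.$$

This settles the classical case.

Next, $-t^4p_0'(t)=t(2+\cos t)-3\sin t$. This is positive for $t>0$, because $t-3\sin t/(2+\cos t)$ has derivative $(1-\cos t)^2/(2+\cos t)^2$. Also $-p_0'(t)/t\to1/60$ as $t\to0$. Hence $p_1(t)=-p'(t)/t$ is continuous and positive on $[0,\infty)$. In the two-scale case,

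$$q_a(\xi)=\frac{a^2}{a^2-1}\int_1^asp_1(st)\,ds>0,\tag{7}$$

and the limit at $a=1$ is positive too. □

### Proof of Proposition 1

*Proof.* We follow the method of frozen coefficients from elliptic regularity theory. Let $w=(-\Delta)^{r/2}f$, which belongs to the Sobolev space $H^{-r}$. Define

$$\|v\|_{(h)}^2=\int|\hat v(\xi)|^2(h^{-2}+|\xi|^2)^{-r}d\xi .$$

Suppose that a radial distribution $J$ is supported in a centred ball and annihilates polynomials of degree below $r$. Then $\hat J/|\xi|^r$ is entire. By Hörmander (1983, Theorem 7.3.2), it is the transform of a distribution $W_J$ supported in the same ball. Thus $J*f=W_J*w$.

*Localization.* Let $T\ge2A'$ be a constant to be chosen, and assume $\epsilon T\le1/100$. The function $Th$ is $1/100$-Lipschitz. The Whitney construction gives balls $B_i=B(z_i,Th_i)$, with $h_i=h(z_i)$, and a partition of unity $\chi_i\in C_c^\infty(B_i)$ such that $|\partial^\alpha\chi_i|\le C_\alpha(Th_i)^{-|\alpha|}$.

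Write $j\sim i$ if $3B_j$ meets $3B_i$. Each $i$ has boundedly many such neighbours, and they satisfy $h_j\asymp h_i$. None of these constants depends on $T$. Set

$$N_i=\|\chi_iw\|_{(h_i)},\qquad\tilde N_i=\sum_{j\sim i}N_j,\qquad w_i=\sum_{j\sim i}\chi_jw .$$

Then $w_i=w$ on $3B_i$ and $\|w_i\|_{(h_i)}\le C\tilde N_i$. By duality, $N_i\le C\|f\|_{L_2(B_i)}$, so $\sum N_i^2<\infty$.

Let $x\in B_i$, and let $J$ be one of the derivatives that define $D_\theta(x)$. It annihilates polynomials of degree below $r$. By (6), $|\hat J(\xi)|\le C|h_i\xi|^r$ and $\|J\|^2\le Ch_i^{-d}$. Therefore

$$\int|\hat W_J|^2(h_i^{-2}+|\xi|^2)^r\,d\xi\le Ch_i^{-d}.$$

Since $J*f(x)=W_J*w_i(x)$, the Cauchy–Schwarz inequality gives $D_\theta(x)\le Ch_i^{-d/2}\tilde N_i$. Consequently

$$\|D_\theta\|_{L_2(B_i)}\le CT^{d/2}\tilde N_i.\tag{8}$$

*Freezing the tuning.* Let $W_i$ have transform $h_i^rq_{a(z_i)}(h_i\xi)$, so that $W_i*w=f-G_{\theta(z_i)}*f$. Lemma 1 gives $N_i\le C\|W_i*(\chi_iw_i)\|$. We claim that

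$$\|W_i*(\chi_iw_i)-\chi_i(W_i*w_i)\|\le CT^{-1}\tilde N_i.\tag{9}$$

Rescale to $h_i=1$ and write $q=q_{a(z_i)}$. The transform of the difference is a constant multiple of

$$\int\{q(\xi)-q(\eta)\}\hat\chi_i(\xi-\eta)\hat w_i(\eta)\,d\eta.$$

By Lemma 1, $|q(\xi)-q(\eta)|\le C|\xi-\eta|\langle\xi-\eta\rangle^r\langle\eta\rangle^{-r}$. Also $\int|\xi|\langle\xi\rangle^r|\hat\chi_i|\le C/T$. Young's inequality proves (9).

On $B_i$ we have $|\theta(x)-\theta(z_i)|\le4\epsilon T$, and hence $|W_i*w_i|\le|b_\theta|+C\epsilon TD_\theta$. Together with (8) and (9), this gives

$$N_i\le C\|b_\theta\|_{L_2(B_i)}+C(T^{-1}+\epsilon T^{1+d/2})\tilde N_i.$$

Square and sum over $i$. Choose $T$ large and then $\epsilon_0$ small, so that the last term is absorbed. We obtain $\sum N_i^2\le C\|b_\theta\|^2$. With (8), this proves the first part of (4).

*The size of the risk.* Let $\underline h=\min h$. Take cutoffs $\tilde\chi_i$ equal to one on $B_i$ and supported in $2B_i$. For a test function $\varphi$,

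$$|\langle w,\varphi\rangle|\le\sum_i|\langle\chi_iw,\tilde\chi_i\varphi\rangle|\le C\underline h^{-r}\sum_iN_i\|\varphi\|_{H^r(2B_i)}.$$

Hence $\|w\|_{H^{-r}}\le C\underline h^{-r}\|b_\theta\|$.

Now let $\varphi$ be a fixed smooth density supported in $Q$. Splitting Parseval's integral at $|\xi|=\gamma$ gives

$$m\le\langle f,\varphi\rangle\le C\gamma^d+C_\gamma\|w\|_{H^{-r}}.$$

Taking $\gamma$ small, we conclude that $\|b_\theta\|\ge c\underline h^{\,r}\ge c\underline h^4$.

If $\underline h\ge n^{-1/16}$, then $n\|b_\theta\|^2\ge c\sqrt n\ge c\epsilon^{-d}\log n$ by (3). Otherwise, let $x_0\in Q$ minimize $h$. Again by (3),

$$\int fh^{-d}\ge m\int_Q(\underline h+\epsilon|x-x_0|)^{-d}dx\ge c\epsilon^{-d}\log(\epsilon/\underline h)\ge c\epsilon^{-d}\log n.$$

Finally, $G_a(0)\ge K(0)>0$, so $G_a\ge c$ on a fixed neighbourhood of the origin. The integrated variance is therefore at least $(c\int fh^{-d}-C)/n$. The term $C/n$ is absorbed by the bounds just proved, which gives the second part of (4). □

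### Proof of Proposition 2

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Call a measure *regular* if it gives mass at most $e^2Mh_n^d$ to every cube of the grid of side $h_n$. Lebesgue measure and $P$ are regular.

Let $\Omega$ be the event that $P_n$ is regular. With $t=e^2M\log n$, the binomial tail bound, summed over grid cubes $I$, gives

$$\Pr(\Omega^c)\le\sum_I\{enP(I)/t\}^t\le(en/t)e^{1-t}\le n^{-2}.$$

By (6), each kernel $k(x,y)=G_{\theta_j(x)}(x-y)$ satisfies, for every regular $\mu$,

$$|k|\le Cn,\qquad\sup_x\int|k(x,y)|\,\mu(dy)\le C,\qquad\sup_y\int|k(x,y)|\,\mu(dx)\le C.\tag{10}$$

Let $U(k)=\{n(n-1)\}^{-1}\sum_{i\ne l}k^\circ(X_i,X_l)$, where $k^\circ$ is $k$ centred under $P$ in each argument.

For finitely many random variables $Y_j$ and numbers $v_j\ge0$, write $Y_j\prec v_j$ if

$$\mathrm E\log\sum_j\pi_j\exp(tY_j-Ct^2v_j)\le C$$

for all $|t|\le c$ and all probability vectors $\pi$. By the Cauchy–Schwarz inequality, this relation is preserved under sums of a bounded number of terms with bounded coefficients. If $|g_j|\le C$, Bernstein's moment bound and Jensen's inequality give $n(P_n-P)g_j\prec nPg_j^2$.

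**Lemma 2.** *If the kernels $k_j$ satisfy (10), then $nU(k_j)\prec\iint k_j^2\,dP\,dP$.*

*Proof.* The logarithm of a sum of exponentials is convex, so decoupling and symmetrization apply (de la Peña and Giné, 1999). Explicitly, $U(k)$ is the average, over index sets $I$ of size $\lfloor n/2\rfloor$, of the mean of $k^\circ(X_i,X_l)$ over $I\times I^c$. By Jensen's inequality we may fix $I$. We then symmetrize the two subsamples in turn. This replaces $tnU(k)$ by

$$S=\sum_{i\in I,\,l\notin I}\sigma_i\sigma_lB_{il},\qquad B_{il}=\frac{4tn}{|I||I^c|}k(X_i,X_l),$$

where the $\sigma_i$ are independent random signs. Since $|S|\le Cn^2$, the event $\Omega^c$ contributes at most $C$ to the expected logarithm.

On $\Omega$, Schur's test and (10) give $\|B\|_{\rm op}\le C|t|\le1/2$. Comparison with Gaussian variables yields

$$\mathrm E_\sigma e^S\le\det(\mathrm{Id}-B^\top B)^{-1/2}\le\exp\Big(\sum_{i,l}B_{il}^2\Big).$$

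Enlarge $\Omega$ to the event that $n^{-1}\sum_{l\notin I}\delta_{X_l}$ is regular, and condition on these observations. The row sums $\sum_lB_{il}^2$ are independent and at most $Ct^2\le1$. Since $e^y\le1+2y$ on $[0,1]$, the conditional expectation of the last bound is at most

$$\exp\Big\{\frac{Ct^2}n\sum_{l\notin I}\int k(x,X_l)^2P(dx)\Big\}.$$

The terms in this exponent are again independent and at most one. A second use of the same inequality gives $\mathrm E(1_\Omega e^S)\le\exp(Ct^2\iint k^2dP\,dP)$. Divide by the right side, average over $\pi$, and use $\log y\le y$. □

*Proof of the proposition.* Write $k_j,b_j,\hat f_j$ for the kernel, bias and estimator of $\theta_j$. Hoeffding's decomposition gives

$$UCV(w)=\|\hat f_w-f\|^2-2\sum_jw_jZ_j+\text{a term free of }w,\qquad Z_j=U(k_j)+(P_n-P)b_j.$$

The function $\Phi(w)-\|\hat f_w\|^2/2$ is convex, so

$$\Phi(\rho)-\Phi(\hat w)\ge\tfrac12\|\hat f_\rho-\hat f_{\hat w}\|^2.$$

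Put $V(w)=\sum_jw_j\|\hat f_j-\hat f_w\|^2$. We have the identities

$$\sum_jw_j\|\hat f_j-f\|^2=\|\hat f_w-f\|^2+V(w),\qquad\sum_{j,l}w_j\rho_l\|\hat f_j-\hat f_l\|^2=V(w)+V(\rho)+\|\hat f_w-\hat f_\rho\|^2.$$

With $T_{jl}=2(Z_j-Z_l)-\|\hat f_j-\hat f_l\|^2/2$, they turn the preceding inequality into

$$\|\hat f_{\hat w}-f\|^2\le\sum_l\rho_l\|\hat f_l-f\|^2+\frac{\mathrm{KL}(\rho\|\pi)}{\lambda n}+\Big\{\sum_{j,l}\hat w_j\rho_lT_{jl}-\frac{\mathrm{KL}(\hat w\|\pi)}{\lambda n}\Big\}.$$

By the Gibbs variational inequality, the term in braces is at most $(\lambda n)^{-1}\log\sum_{j,l}\pi_j\rho_le^{\lambda nT_{jl}}$. It remains to show that this logarithm has expectation at most $C$.

For a pair $(j,l)$, put

$$k=k_j-k_l,\qquad g=b_j-b_l,\qquad v=n\|g\|^2+\iint k(x,y)^2\,dx\,P(dy).$$

Then $|g|\le C$, and Lemma 2 gives $n(Z_j-Z_l)\prec v$.

Let $H=n\|\hat f_j-\hat f_l\|^2$, so that $\mathrm EH=v-\|g\|^2\ge v/2$. Define

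$$p(y,y')=\int k(x,y)k(x,y')\,dx,\qquad \bar p(y)=\frac{p(y,y)}n,\qquad g^*(y)=\int k(x,y)g(x)\,dx.$$

Hoeffding's decomposition now reads

$$H-\mathrm EH=n(P_n-P)\bar p+(n-1)\{U(p)+2(P_n-P)g^*\}.$$

The kernel $p$ satisfies (10), and $\bar p$ and $g^*$ are bounded. Thus $nP\bar p^2\le CnP\bar p\le Cv$. By Schur's test, $k$ defines an operator of bounded norm on $L_2$. Hence $nP(g^*)^2\le Cv$ and $\iint p^2dP\,dP\le Cv$. It follows that $H-\mathrm EH\prec v$.

We have shown that $nT_{jl}\le Y_{jl}-v_{jl}/4$, where $Y_{jl}\prec v_{jl}$. Choosing $\lambda$ so small that $C\lambda^2\le\lambda/4$ completes the proof. □

### Proof of Proposition 3

*Proof. Skeletons.* Given $\theta\in\Theta_\epsilon$, start from $Q$ and split a dyadic cube $I$ whenever its side exceeds $\ell\min_Ih$. On each final cube, rescaled to unit side, $\theta$ is $2\delta$-Lipschitz. Label the cube by the value of $\theta$ at its centre, rounded to $\delta\mathbb Z^2$. We call this labelled partition the skeleton of $\theta$.

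If $I\neq Q$ is a final cube, its parent was split, so $\max_Ih\le3\,\mathrm{side}(I)/\ell$. The number of final cubes therefore satisfies

$$N\le1+(3/\ell)^d\int_Qh^{-d}.\tag{11}$$

There are at most $4^N$ dyadic partitions with $N$ cubes. One label has at most $C(\log n/\delta)^2\le n$ possible values, and labels of touching cubes differ by at most $C\delta$. Hence at most $nC^N$ skeletons have $N$ cubes. Only finitely many skeletons occur, since $h\ge h_n$. We can thus give each a prior probability of at least $n^{-1}(2C)^{-N}$.

*Details within a cube.* Rescale a final cube to $[0,1]^d$. Let $u$ be one coordinate of $\theta$ minus its label. Let $\Pi_j$ be the orthogonal projection onto functions that are affine on each dyadic cube of side $2^{-j}$. Put $u_0=\Pi_0u$ and $u_j=\Pi_ju-\Pi_{j-1}u$. Then

$$|u_j|+|u-\Pi_ju|\le C\delta2^{-j},\qquad\sum_{j\ge0}4^j\|u_j\|^2\le C\delta^2.\tag{12}$$

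The first bound follows from the Lipschitz property. For the second, extend $u$ to $\mathbb R^d$ with $\|\nabla u\|\le C\delta$. Split $u$ at frequency $2^j$, and apply Poincaré's inequality twice to the low-frequency part. This gives

$$\|u-\Pi_ju\|^2\le C\int|\hat u(\xi)|^2\min(1,16^{-j}|\xi|^4)\,d\xi.$$

Since $\sum_j4^j\min(1,16^{-j}|\xi|^4)\le C|\xi|^2$, the second bound follows.

Let $J=\lceil\log_2\ell\rceil$. On each cube of level $j\le J$, fix an orthogonal basis of the affine functions, each with mean square one. Set

$$s_j=C_1\delta\omega_j,\qquad\omega_j=\begin{cases}1,&d=2,\\2^{-\min(j,J-j)/4},&d\ne2.\end{cases}$$

By (12), for a suitable $C_1=C_1(d)$, every coefficient $\beta$ of $u_j$ in these bases satisfies $|\beta|\le s_j$.

*Dictionary and prior.* A dictionary entry is a skeleton plus, in each coordinate and each final cube, the sum of all these basis functions with coefficients $\pm s_j$. Under $\pi$, the signs are independent and fair given the skeleton. An entry lies within $C\delta(J+1)\le1$ of every $\theta$ with that skeleton.

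Under $\rho$, use the skeleton of $\theta$ and give the signs, independently, the means $\beta/s_j$. By (12),

$$|\mathrm E_\rho\theta'(x)-\theta(x)|\le C\delta2^{-J}\le C\epsilon\le C\psi.$$

The variance of each coordinate of $\theta'(x)$ is at most $C\delta^2\sum_j\omega_j^2\le C\psi$. For $d=2$, the last step uses $\delta^2=\epsilon^2/\psi$ and $J\le C\log(1/\epsilon)$.

A sign with mean $t$ has divergence at most $t^2$ from a fair sign. The squared coefficients of $u_j$ sum to $2^{jd}\|u_j\|^2$. By (12), one final cube contributes at most

$$C\max_{j\le J}2^{j(d-2)}\omega_j^{-2}\le C\ell^{\max(d-2,0)}=C\psi\ell^d.$$

Thus $\mathrm{KL}(\rho\|\pi)\le\log n+CN\psi\ell^d$. Now use (11), $\ell\le1/\epsilon$ and $\psi\epsilon^{-d}\ge1$. □

### Proof of Theorem 1

*Proof.* Fix $\theta\in\Theta_\epsilon$, and regard the mean squared error at $x$ as a function of $\vartheta$. By (6), on $|\vartheta-\theta(x)|\le1$ its first and second derivatives are bounded by

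$$C\{|b_\theta(x)|+D_\theta(x)\}D_\theta(x)+\frac{C}{nh(x)^{2d}}P\{B(x,A'h(x))\}.$$

By Proposition 1, the integral of this bound is at most $C(\|b_\theta\|^2+n^{-1}\int fh^{-d})\le CR(\theta)$.

Take $\rho$ from Proposition 3. Taylor's formula gives $\mathrm E_\rho R(\theta')\le(1+C\psi)R(\theta)$. By (4) and $f\ge m$ on $Q$, we also have $\mathrm{KL}(\rho\|\pi)+1\le C\psi nR(\theta)$. Apply Proposition 2 and take the infimum over $\theta$. □

### Proof of Theorem 2

We choose a prior under which a constant tuning is nearly Bayes, using the optimal filter of Watson and Leadbetter (1963). The oracle then gains by following the fluctuations of the squared bias. We measure this gain through a Poisson equation, as Ambrosio et al. (2019) did for random matching.

**Lemma 3.** *Let $v$ be smooth on the torus $\mathbb R^d/L\mathbb Z^d$. There is a periodic $1$-Lipschitz function $w$ such that, for all $t>0$,*

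$$\int\nabla w\cdot\nabla v\ge c_d\,t\,|\{|\nabla v|>t\}|.$$

*Proof.* The multiplier $\xi\xi^\top/|\xi|^2$, set to zero at $\xi=0$, maps $\nabla v-H$ to $\nabla v$ for every smooth divergence-free field $H$. This operator is of weak type $(1,1)$ (Calderón and Zygmund, 1954). By scaling, its constant is independent of $L$. Hence

$$t|\{|\nabla v|>t\}|\le C\inf_H\|\nabla v-H\|_1.$$

By the Hahn–Banach theorem, the infimum equals $\int F\cdot\nabla v$ for a field $F$ with $|F|\le1$ that annihilates every such $H$. Such a field is the gradient of a periodic $1$-Lipschitz function. □

*Proof of the theorem.* The upper bounds follow from Theorem 1. Take $a$ from (A2), and put

$$G=G_a,\qquad\kappa=\kappa_a,\qquad G^u=e^{-du}G(e^{-u}\cdot).$$

Since $\kappa\ge0$ and $G$ is continuous, $\nu:=(2\pi)^{-d}\int\kappa=G(0)$ is finite. By Lemma 1, $\kappa<1$ away from the origin.

*Step 1: a Gaussian field.* In what follows, $\gamma$ is chosen small and then $L$ large, both depending on $\epsilon$. Let

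$$\Xi=\{\xi\in(2\pi/L)\mathbb Z^d:\gamma\le|\xi|\le1/\gamma\}.$$

The functions $\phi_\xi(x)=L^{-d/2}\{\cos(\xi\cdot x)+\sin(\xi\cdot x)\}$ are orthonormal on $[0,L]^d$ and have integral zero. For independent standard normal $Z_\xi$, define the stationary periodic fields

$$g=\sum_{\xi\in\Xi}\Big\{\frac{\kappa(\xi)}{1-\kappa(\xi)}\Big\}^{1/2}Z_\xi\phi_\xi,\qquad\beta_u=G^u*g-g,\qquad e(x,u)=\beta_u(x)^2+\|G^u\|^2.$$

As $L\to\infty$ and then $\gamma\to0$,

$$L^{-d}\sum_\Xi\kappa\to\nu,\qquad \mathrm Ee(x,0)=L^{-d}\sum_\Xi\kappa(1-\kappa)+\|G\|^2\to\nu.\tag{13}$$

For $|u|\le1$ and $j\le2$, Lemma 1 gives $|\partial_u^j(1-\hat G^u)|\le C\min(1,|\xi|^r)\le C(1-\kappa)$. Therefore $\mathrm E|\partial_u^je(x,u)|\le C$.

Let $\zeta(x)=\partial_ue(x,0)$. Write $\dot\beta_0$ and $\dot\kappa$ for the derivatives of $\beta_u$ and $\hat G^u$ at $u=0$. By Isserlis' formula, $\zeta$ has covariance function $4(C_{00}C_{11}+C_{01}^2)$. Here $C_{00}$, $C_{11}$ and $C_{01}$ are the covariance and cross-covariance functions of $\beta_0$ and $\dot\beta_0$.

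The product $C_{00}C_{11}$ is positive definite. With $\mu=\kappa\dot\kappa$, the Fourier transform over one period of the covariance of $\zeta$ thus satisfies

$$s(\xi)\ge4L^{-d}\sum_{\eta:\ \eta,\,\xi-\eta\in\Xi}\mu(\eta)\mu(\xi-\eta).$$

The function $\mu$ is even, continuous, square integrable and not identically zero. The right side converges uniformly to $4(2\pi)^{-d}\mu*\mu(\xi)$, which is continuous and positive at zero. So $s(\xi)\ge c$ for $|\xi|\le\xi_0$, where $c$ and $\xi_0$ do not depend on $\epsilon$.

*Step 2: the gain of the oracle.* Let $\hat\varphi$ be smooth and radial, equal to one on $|\xi|\le\xi_0/2$ and to zero on $|\xi|\ge\xi_0$. Define $\chi$ by $\hat\chi(\xi)=\hat\varphi(\xi)-\hat\varphi(\ell\xi)$. Then

$$\int\chi=0,\qquad\int|\chi|\le C,\qquad\int|y||\chi(y)|\,dy\le C\ell.$$

Solve $-\Delta v=\chi*\zeta$ on the torus. For large $L$,

$$\mathrm E|\nabla v(x)|^2=L^{-d}\sum_{\xi\ne0}\frac{\hat\chi(\xi)^2s(\xi)}{|\xi|^2}\ge c\int_{\xi_0/\ell\le|\xi|\le\xi_0/2}\frac{d\xi}{|\xi|^2}\ge c\Big(\frac\psi\epsilon\Big)^2.$$

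Indeed, the integral has order $\ell$, $\log\ell$ and $1$ in the three cases of (2).

The coordinates of $\nabla v(x)$ are quadratic polynomials in Gaussian variables, so $\mathrm E|\nabla v|^4\le C(\mathrm E|\nabla v|^2)^2$. The Paley–Zygmund inequality gives $\Pr\{|\nabla v(x)|>c\psi/\epsilon\}\ge c$.

Take $w$ from Lemma 3 and put $u=-t\epsilon\,\chi*w$, where $t$ is a small constant. Then $u$ is $Ct\epsilon$-Lipschitz, $|u|\le\delta':=Ct\delta$, and

$$\mathrm E\int u\zeta=-t\epsilon\,\mathrm E\int\nabla w\cdot\nabla v\le-ct\psi L^d.$$

For $|u|\le\delta'$,

$$|e(x,u)-e(x,0)-u\zeta(x)|\le\delta'\int_{-\delta'}^{\delta'}|\partial_y^2e(x,y)|\,dy.$$

The right side has expectation at most $Ct^2\delta^2\le Ct^2\psi$. For small $t$, the gain therefore dominates the remainder.

Let $\mathcal U$ be the set of $\epsilon/(3A)$-Lipschitz functions on $[0,L]^d$ that are bounded by $\delta'$ and vanish on the boundary. Clip $u$ at $\pm\epsilon/(3A)$ times the distance to the boundary. This puts $u$ in $\mathcal U$ and changes $\mathrm E\int u\zeta$ by $O(L^{d-1})$. Together with (13), we obtain

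$$\mathrm E\Gamma(Z)\le\nu-3c_1\psi,\qquad\Gamma(Z):=\min_{u\in\mathcal U}L^{-d}\int_{[0,L]^d}e(x,u(x))\,dx,$$

where $c_1>0$ does not depend on $\epsilon$.

The function $\Gamma$ is continuous and has quadratic growth. Given $\eta>0$, we may therefore replace the normal law of the $Z_\xi$ by a smooth symmetric law with compact support. We choose it with variance at most two, Fisher information at most $1+\eta$, and $\mathrm E\Gamma\le\nu-2c_1\psi$.

*Step 3: a prior on densities.* Let $\mathcal D$ be the set of smooth, compactly supported densities $f_0$ such that $\max f_0<M$, $\min_Qf_0>m$, and $f_0$ equals a constant $c_0$ on some cube $B$ in the interior of $Q$. This set is nonempty.

Fix $f_0\in\mathcal D$. Tile $B$ by blocks $x_j+[0,Lh]^d$, where $h\asymp n^{-1/(d+1)}$. On block $j$, add to $f_0$ the function

$$\{c_0/(nh^d)\}^{1/2}\,g_j\{(x-x_j)/h\},$$

where the $g_j$ are independent copies of $g$. The perturbation has integral zero and tends to zero uniformly. The resulting $f$ is thus in $\mathcal F$ for large $n$. Put $\varrho_n=c_0|B|/(nh^d)$, so that $\varrho_n\asymp h$.

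The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a coordinate below by the reciprocal of the sum of the sample and prior informations. Consider the coefficient of $f$ on a rescaled, normalized $\phi_\xi$ with $\kappa(\xi)>0$. For large $n$, the two informations are at most

$$\frac{(1+\eta)n}{c_0}\qquad\text{and}\qquad\frac{(1+\eta)n}{c_0}\cdot\frac{1-\kappa(\xi)}{\kappa(\xi)}.$$

By Bessel's inequality, every estimator has Bayes risk at least

$$\frac{\varrho_n}{1+\eta}L^{-d}\sum_\Xi\kappa.\tag{14}$$

The oracle keeps $a$ fixed. On block $j$ it uses the bandwidth $h\exp[u_j\{(x-x_j)/h\}]$, where $u_j$ attains $\Gamma$ for that block. Outside $B$ it uses $\min\{h+\epsilon\,\mathrm{dist}(x,B)/A,\sqrt h\}$. This tuning belongs to $\Theta_\epsilon$ for large $n$. Its risk has the following parts.

- The integrated squared bias due to $f_0$ is $O(h^r)=o(\varrho_n)$.
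- Outside $B$, the integrated variance is $o(\varrho_n)$ by dominated convergence. The perturbation causes bias there only within distance $O(h)$ of $B$, which also contributes $o(\varrho_n)$.
- In a block, at distance more than $3Ah$ from its boundary, the squared bias of the perturbation plus the variance is at most $\{1+o(1)\}c_0(nh^d)^{-1}e(\cdot,u_j)$.
- In the remaining strips, the prior mean of the squared error is at most $C_\gamma/(nh^d)$, by (6) and $\mathrm Eg(x)^2\le C_\gamma$. The strips occupy a fraction $O(1/L)$ of $B$.

The prior mean of $R_n^*$ is therefore at most

$$\varrho_n\{\nu-2c_1\psi+C_\gamma/L+o(1)\}.$$

Compare this with (13) and (14), with $\eta$ and $\gamma$ small and $L$ large. For all large $n$ and every estimator, some $f$ in the support of the prior satisfies

$$\mathrm E\|\tilde f_n-f\|^2>(1+c\psi)R_n^*(\epsilon,f).\tag{15}$$

The constant $c$ does not depend on $f_0$. This proves (i).

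*Step 4: a single density.* The $L_1$ closure $\overline{\mathcal D}$ is a complete subset of $\mathcal F$, on which $L_1$ convergence implies $L_2$ convergence. The risk of $\tilde f_n$ is lower semicontinuous in $f$ by Fatou's lemma. The oracle risk is upper semicontinuous, being an infimum of continuous functions. Hence

$$E_N=\{f\in\overline{\mathcal D}:\ (15)\text{ fails for all }n\ge N\}$$

is closed. By Step 3, it contains no neighbourhood of any $f_0\in\mathcal D$, so it is nowhere dense. Baire's theorem gives an $f$ outside every $E_N$. This proves (ii).

*Step 5: constant bandwidth.* For (iii), repeat Steps 1 and 2 with $G^u=G_{ae^u}$, for $u$ in a small fixed neighbourhood of zero. By (7), $q_a(0)=a^2p_1(0)/2$ has a nonzero derivative in $a$. Thus $\mu$ is again not identically zero, and the rest of those steps is unchanged.

In Step 3, take $f_0=1_Q$, $B=Q$ and the constant bandwidth $h\asymp n^{-2/(2d+1)}$. Use the scale $ae^{u_j}$ on block $j$. The integrated squared bias due to $f_0$ is $O(h)=o(\varrho_n)$, and so is the contribution from outside $Q$. The bounds inside the blocks and (14) are unchanged. This gives (15). □

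### Proof of Theorem 3

*Proof.* We use the following consequence of Assouad's lemma (Tsybakov, 2009). Fill a fixed region, on which a density is bounded away from zero, with disjoint scaled copies of a smooth bump of integral zero. Give them width $s$, height $\beta=o(1)$ and arbitrary signs. If $n\beta^2s^d\le C$, the minimax MISE over this family is at least $c\beta^2$.

In both parts we take $a=1$, and write $G=G_1$ and $\mu_r=\int y_1^rG(y)\,dy\ne0$.

(i) Here $G(y)$ is $K(y)$ or $(3-y^2)K(y)/2$. Its tail $\bar G(z)=\int_z^\infty G$ satisfies $(\log|\bar G|)'(z)\sim-z$. Choose $z\sim\sqrt{\log n}$ such that $\tau=\bar G(z)$ satisfies $\tau^2=z^{13/2}/n$. Define three functions.

- Let $0\le\varphi\le1$ be smooth, supported in $[1/8,3/8]$, and equal to one on $[1/5,3/10]$.
- Let $g$ be a signed sum of bumps filling $[1/5,3/10]$, with width $z^{-7/2}$ and height $z^{-3/2}$.
- Let $F$ be smooth on $\mathbb R$, with $\mu_rx^rF^{(r)}(x)/r!=\varphi(x)$ and $\int_0^1F=0$.

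The densities

$$f=(1+\tau z^rF+\tau g)1_{[0,1]}$$

belong to $\mathcal F$ for large $n$. By Assouad's lemma, their minimax MISE is at least $c\tau^2z^{-3}=cz^{7/2}/n$.

Put $p=\varphi+z^{-2}-g$, so that $z^{-2}\le p\le2$ and $|p'|/p\le Cz^2$. Define $z(x)$ near $z$ by $\bar G(z(x))=\tau p(x)$. Then $|z(x)-z|\le C(\log z)/z$ and $|z'(x)|\le Cz$. The bandwidth

$$h(x)=\max\Big\{h_n,\frac{\min(x,1-x)}{z(x)}\Big\}$$

is therefore $C/z$-Lipschitz. Its integrated variance is at most $Cz(\log n)/n\le Cz^3/n$. The set where $h=h_n$, which includes the exterior of $Q$, contributes at most $Czh_n\le Cz^3/n$ to the integrated squared bias.

At all other points, the three terms of $f$ have the following biases.

- The constant term gives $-\bar G(x/h)-\bar G((1-x)/h)=-\tau p+O(|\tau|z^{-2})$.
- By Taylor's formula, the term with $F$ gives $\tau\varphi\{z/z(x)\}^r+O(|\tau|z^{-2})$, which equals $\tau\varphi+O(|\tau|z^{-2}\log z)$. Truncating $F$ to $[0,1]$ adds a smaller error, since both endpoints are at least $z(x)$ bandwidths away.
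- The term with $g$ gives $-\tau g+O(|\tau|z^{-4})$. This follows by integration by parts, because the primitive of $g$ is $O(z^{-5})$ and is supported in $[1/5,3/10]$.

The leading terms cancel, and the bias is $O(|\tau|z^{-2}\log z)$. Hence $R_n^*\le Cz^3/n$. The ratio of the minimax risk to this bound is at least $cz^{1/2}$, which proves (i).

(ii) Constants in this part may depend on $\epsilon$. Take a smooth, compactly supported density $f_0$ with $\max f_0<M$ and $\min_Qf_0>m$. Choose it so that, on a ball $B(x_0,3t)$ in the interior of $Q$,

$$f_0(x_0+y)=c_0+\eta(y_1^r-y_2^r),\qquad\eta>0.$$

For small bandwidths $h_1,\dots,h_d$, its bias on $B(x_0,2t)$ is exactly $\eta\mu_r(h_1^r-h_2^r)$.

Let $g$ be a signed sum of bumps in $B(x_0,t/2)$, with width $s=n^{-1/(d+2)}$ and height $\beta=c's$. The minimax MISE over the densities $f_0+g$ is at least $cn^{-2/(d+2)}$.

Let $h$ be an $\epsilon/2$-Lipschitz function that equals a small constant on $B(x_0,t)$ and decreases to $n^{-1/(d+4)}$ outside $B(x_0,2t)$. Set

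$$h_1^r=h^r+\frac g{\eta\mu_r},\qquad h_2=\dots=h_d=h.$$

For small $c'$, all these bandwidths are $\epsilon$-Lipschitz.

On $B(x_0,2t)$, the bias due to $f_0$ now equals $g$. The bias at $f_0+g$ is therefore just the smoothed version of $g$. This is $O(\beta s)$, because the bumps have integral zero and the bandwidth near them is of constant order. Elsewhere the bias is $O(n^{-2/(d+4)})$ and has bounded support. The integrated variance is $O(n^{-4/(d+4)})$.

The oracle risk is thus $O(n^{-4/(d+4)})$. Comparing it with the minimax bound proves (ii). □
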